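# ON THE CLASSIFICATION OF TOPOLOGICAL MINIMAX THEOREMS FOR TAME FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**0.** We study a question which lies behind all topological minimax theorems. Given non-empty spaces $C$, $D$ and a real function $F$ on $C\times D$, call

$$C_t(y)=\{x\in C: F(x,y)\le t\},\qquad D_t(x)=\{y\in D: F(x,y)\ge t\}$$

the *lower* and *upper level sets* of $F$. Exactly which topological properties of these sets, and of their finite intersections, force the equality

$$\inf_{x\in C}\sup_{y\in D}F(x,y)=\sup_{y\in D}\inf_{x\in C}F(x,y)\,? \tag{0.1}$$

Two kinds of sufficient conditions are known. The first is *connectedness of all finite intersections*. It was introduced by Wu [18] and Tụy [16], together with a condition on arcs in the other variable, and it yields the theorem of Sion [14]. König [10] replaced the arcs by connectedness assumptions as well; see also [6], [8], [13]. The second is *acyclicity of single level sets*. It rests on the fixed-point theorem of Eilenberg and Montgomery [5], applied as in Debreu [3], and it uses the joint continuity of $F$. When $D$ is an interval, mere connectedness of single level sets can suffice (Ricceri [11]); we impose no restriction on dimensions.

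We find a further condition, and we show that, within a wide class of conditions and for *tame* (for instance, semialgebraic) functions, it completes the list.

Theorem 1 says that (0.1) holds for a tame function, upper semicontinuous in each variable separately and with $D$ compact, if single level sets and one of the spaces have *odd Euler characteristic*. More generally, the Euler characteristics may be $\equiv1$ modulo any fixed $m\ge2$. No level set need be connected. Theorem 2 is a variant of the connectedness theorems for continuous functions on compact spaces.

Theorem 3 is the main result. It treats all hypotheses of the form "an intersection of $k$ lower (upper) level sets has the property $\mathcal A_k$ (respectively, $\mathcal B_k$)", where the properties are homotopy invariant, hold for a point and are preserved by gluing. For continuous tame functions on compact sets, such a hypothesis implies (0.1) if and only if it is covered by Theorem 1 or by Theorem 2. Theorem 4 shows that for arbitrary continuous functions on compact absolute neighbourhood retracts, a hypothesis of this form on single level sets implies (0.1) if and only if it implies rational acyclicity.

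Theorems 1 and 2, like the results of [16], are proved without fixed-point theorems. The converse statements use two published theorems of stable homotopy theory, which are quoted in Section 3.

**1.** Fix an o-minimal structure on the real field, and call its definable sets and functions *tame*. The reader may take "tame" to mean "semialgebraic". We write $\chi$ for the Euler characteristic of singular homology, and we put

$$\alpha=\inf_{x\in C}\sup_{y\in D}F(x,y),\qquad C^\circ_\alpha(y)=\{x\in C:F(x,y)<\alpha\}.$$

THEOREM 1. *Let $m\ge2$ be an integer, and suppose that*

(1) *$C$, $D$ and $F$ are tame, and $D$ is compact;*

(2) *$F$ is upper semicontinuous in each variable separately;*

(3) *every non-empty set $D_\alpha(x)$ or $C^\circ_\alpha(y)$, and at least one of the sets $C$, $D$, has Euler characteristic $\equiv1\pmod m$.*

*Then* (0.1) *is valid.*

We use integration with respect to the Euler characteristic [12], [17]; the facts needed are in [4], Chapters 4, 8 and 9. Every tame set $A$ is tamely homeomorphic to a union of open simplices of a finite complex, compatibly with any finitely many tame subsets. The sum $e(A)$ of $(-1)^{\dim\sigma}$ over these simplices does not depend on the triangulation. It is additive and invariant under tame bijections, and it equals $\chi(A)$ if $A$ is compact. A tame function $\varphi$ with finitely many values, all integers, is called *constructible*, and $\int\varphi=\sum_j j\,e(\varphi^{-1}(j))$. Partial integrals of constructible functions on a product are constructible, and Fubini's theorem holds.

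LEMMA 1.1. *For any tame set $C$ the function $\omega(x)=\chi(C)-\chi(C\setminus\{x\})$ is constructible, and $\chi(U)=\int_U\omega$ for every tame set $U$ open in $C$.*

Proof. Triangulate $C$ compatibly with $U$, and let $\Sigma$ be the set of open simplices making up $C$, ordered by the face relation. Let $V$ be a union of members of $\Sigma$. It deformation retracts onto the subcomplex of the barycentric subdivision spanned by the barycentres of its simplices. Hence $\chi(V)$ is the sum of $(-1)^k$ over the chains $\sigma_0<\dots<\sigma_k$ of simplices in $V$.

If $V$ is open in $C$, a chain of $\Sigma$ lies in $V$ as soon as $\sigma_0$ does. Therefore

$$\chi(V)=\sum_{\sigma\subset V}\nu(\sigma), \tag{1.1}$$

where $\nu(\sigma)$ is the sum of $(-1)^k$ over the chains of $\Sigma$ beginning with $\sigma$. It remains to prove that $\omega(x)=(-1)^{\dim\sigma}\nu(\sigma)$ for $x\in\sigma$.

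If $\sigma$ is a vertex, apply (1.1) to $C$ and to $C\setminus\{x\}$. Otherwise make $x$ a vertex by a stellar subdivision, so that $\omega(x)$ is the new value of $\nu$ at $x$. The new simplices of $C$ with vertex $x$ form the product of two ordered sets: the proper faces of $\sigma$, the empty face included, and $\{\tau\in\Sigma:\tau\ge\sigma\}$. By P. Hall's formula, $\nu(\sigma)=\sum_{\tau\ge\sigma}\mu(\sigma,\tau)$, where $\mu$ is the Möbius function, and such sums are multiplicative on products. The first factor contributes $(-1)^{\dim\sigma}$ and the second $\nu(\sigma)$. ∎

For compact $C$, the function $\omega$ is the dual of the constant function $1$ in the sense of [12].

LEMMA 1.2. *Under assumptions* (1) *and* (2) *of Theorem* 1, *if $\alpha$ is finite, then*

$$\int_C\omega(x)\,\chi(D_\alpha(x))+\int_D\chi(C_\alpha^\circ(y))=\chi(C)\chi(D). \tag{1.2}$$

Proof. The integral of the function $(x,y)\mapsto\omega(x)$ over $C\times D$ is $\chi(C)\chi(D)$, by Lemma 1.1. Over the set $\{F\ge\alpha\}$ we integrate first in $y$. The sections $D_\alpha(x)$ are compact, so we get the first term of (1.2). Over the set $\{F<\alpha\}$ we integrate first in $x$. The sections $C^\circ_\alpha(y)$ are open, so Lemma 1.1 gives the second term. ∎

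Proof of Theorem 1. The right side of (0.1) never exceeds $\alpha$, so we may assume $\alpha>-\infty$. Each $F(x,\cdot)$ attains its maximum, so $\alpha$ is finite and every $D_\alpha(x)$ is non-empty. If some $C^\circ_\alpha(y)$ is empty, then $\inf_xF(x,y)\ge\alpha$ and we are done. If none is, then (3) and (1.2) give $\chi(C)+\chi(D)\equiv\chi(C)\chi(D)$, that is,

$$(\chi(C)-1)(\chi(D)-1)\equiv1\pmod m.$$

This contradicts (3). ∎

COROLLARY 1.1. *Let $C$, $D$ be compact tame sets, $F$ a continuous tame function, and $m\ge2$. If all non-empty lower and upper level sets have Euler characteristic $\equiv1\pmod m$, then $F$ has a saddle point.*

Indeed, $C$ is itself a level set. By the triviality theorem ([4], Chapter 9), $C^\circ_\alpha(y)$ deformation retracts onto $C_t(y)$ for $t<\alpha$ close to $\alpha$. So Theorem 1 applies, and both extrema are attained.

COROLLARY 1.2. *Let $C$, $D$ be compact tame sets and $F$ a continuous tame function. Suppose that each $F(\cdot,y)$ is invariant under a tame involution of $C$ with exactly one fixed point, at which it is minimal. Suppose also that each $F(x,\cdot)$ is invariant under a tame involution of $D$ with exactly one fixed point, at which it is maximal. Then $F$ has a saddle point.*

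The involutions may depend on $y$ and on $x$ in any manner. To prove this, split a non-empty level set into the fixed point, the points which lexicographically precede their images, and those images. Its Euler characteristic is then seen to be odd.

Corollary 1.1 of [16] requires the sets $D_\alpha(x)$ and $C^\circ_\alpha(y)$ to be convex. For tame data, Theorem 1 retains only the parity of their Euler characteristic. Since $F$ need not be jointly continuous, the fixed-point argument of [3] does not give Theorem 1 even when these sets are contractible. The Euler characteristic was applied to intersections of convex sets by Klee [9], but we know of no earlier minimax theorem based on it.

Assumption (2) is the one proposed in the Addendum to [16]. It cannot be exchanged for Sion's assumption. Take $C=[0,1]\cup\{2,3\}$, $D=[-1,1]$, $y^+=\max(y,0)$, and

$$F(0,y)=y^+,\qquad F(x,y)=\min(1,y^+/x)\quad(0<x\le1).$$

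Let $F(2,\cdot)$ and $F(3,\cdot)$ be the indicator functions of $\{0\}$ and $[0,1]$. This function is lower semicontinuous in $x$ and upper semicontinuous in $y$, and $\alpha=1$. Each $D_1(x)$ is an interval or a point, and each $C^\circ_1(y)$ consists of one or three intervals or points. Yet the right side of (0.1) is $0$.

**2.** We turn to conditions on all finite intersections. From now on, the level sets in an intersection may be taken at different levels. Let $\mathfrak C$ and $\mathfrak D$ be the families of non-empty finite intersections of lower and of upper level sets, respectively.

THEOREM 2. *Suppose that*

(1) *$C$ and $D$ are compact Hausdorff spaces and $F$ is continuous;*

(2) *in neither of the families $\mathfrak C$, $\mathfrak D$ is a member the union of two disjoint members.*

*Then* (0.1) *is valid.*

The induction below is that of [16]. The observation that connectedness serves only to exclude such splittings is due to Simons [13] and Kindler [8]. We give the proof because we need this particular form.

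LEMMA 2.1. *Under the assumptions of Theorem* 2, *let $D'\in\mathfrak D$ and $s<\gamma=\min_{x\in C}\max_{y\in D'}F(x,y)$. Then $D'\cap D_s(x_0)\cap D_s(x_1)\neq\emptyset$ for all $x_0,x_1\in C$.*

Proof. Suppose that the sets $A_i=D'\cap D_s(x_i)\in\mathfrak D$, $i=0,1$, are disjoint. Put $E=D'\setminus(A_0\cup A_1)$ and $\delta=(\gamma-s)/2$, $u=s+\delta$.

The functions $F(\cdot,y)$ form a compact set in the uniform norm. Hence there is a finite $Q\subset D'$ with the following property: for every $y$ in one of the sets $A_0$, $A_1$, $E$, some $y'\in Q$ in the same set satisfies $|F(x,y)-F(x,y')|<\delta$ for all $x$. Define

$$W=\bigcap_{y\in Q\cap E}C_s(y),\qquad W_i=W\cap\bigcap_{y\in Q\cap A_{1-i}}C_u(y),$$

an empty intersection being $C$. Since $x_i\in W_i$, all three sets belong to $\mathfrak C$.

Let $x\in W$. Then $F(x,\cdot)<u$ on $E$, so the set $D'\cap D_u(x)\in\mathfrak D$ lies in $A_0\cup A_1$. By (2) it lies in a single $A_i$, and then $x\in W_i$. Thus $W=W_0\cup W_1$.

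A point $x\in W_0\cap W_1$ would satisfy $F(x,\cdot)\le u$ on $Q$, hence $F(x,\cdot)<u+\delta=\gamma$ on $D'$, which is impossible. So $W_0$ and $W_1$ are disjoint, contrary to (2). ∎

Proof of Theorem 2. Fix $t<\alpha$, and call $D'\in\mathfrak D$ *large* if $\min_x\max_{y\in D'}F(x,y)>t$. The set $D$ is large. If $D'$ is large, Lemma 2.1 with $t<s<\gamma$ shows that $D'\cap D_t(x_0)$ is large for every $x_0$. By induction, the closed sets $D_t(x)$ have the finite intersection property, and so they have a common point. Hence the right side of (0.1) is at least $t$. ∎

We now specify the properties to be classified. A *gluing class* is a class $\mathcal P$ of non-empty spaces, each having the homotopy type of a compact polyhedron, such that

(i) $\mathcal P$ contains a point and is closed under homotopy equivalence;

(ii) if $A$, $B$ are subcomplexes of a finite simplicial complex and $A,B,A\cap B\in\mathcal P$, then $A\cup B\in\mathcal P$.

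Each of the following properties defines a gluing class: being connected, $n$-connected or contractible; being acyclic over a given ring or for a given homology theory; having $\chi\equiv1\pmod m$. Let $S^0$ denote the two-point space.

LEMMA 2.2. *A gluing class $\mathcal P$ contains the mapping cone of every map between its members, and hence their suspensions. If $S^0\in\mathcal P$, then $\mathcal P$ contains all non-empty compact polyhedra. If $S^0\notin\mathcal P$, then no member is the topological sum of two members.*

Proof. Up to homotopy, the mapping cone of $A\to B$ is the union of a simplicial mapping cylinder and a cone, which meet in $A$. This gives the first assertion. From $S^0$ we obtain all non-empty finite sets by (ii), all spheres by suspension, and then all non-empty finite complexes by attaching cells. Finally, if $A$, $B$ and $A\sqcup B$ are members, coning off $A$ and then $B$ yields $S^0$. ∎

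COROLLARY 2.1. *Let $F$ be continuous on a product of compact Hausdorff spaces. If each of the families $\mathfrak C$, $\mathfrak D$ is contained in a gluing class which omits $S^0$, then* (0.1) *is valid.*

**3.** Let $\mathcal A_1\subset\mathcal A_2\subset\dots$ and $\mathcal B_1\subset\mathcal B_2\subset\dots$ be gluing classes. We say that $F$ is *of type* $(\mathcal A,\mathcal B)$ if, for every $k$, each non-empty intersection of $k$ lower level sets belongs to $\mathcal A_k$ and each non-empty intersection of $k$ upper level sets belongs to $\mathcal B_k$. The inclusions are no restriction, since a level set may be repeated.

THEOREM 3. *The following statements are equivalent:*

(a) (0.1) *holds for every continuous tame function of type $(\mathcal A,\mathcal B)$ on a product of compact tame sets;*

(b) (0.1) *holds for every continuous piecewise linear function of type $(\mathcal A,\mathcal B)$ on a product of compact polyhedra;*

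(c) *at least one of the following two conditions is satisfied:*

(T) *none of the classes $\mathcal A_k$, $\mathcal B_k$ contains $S^0$;*

(E) *there is an $m\ge2$ such that $\chi(Z)\equiv1\pmod m$ for all $Z\in\mathcal A_1\cup\mathcal B_1$.*

The proof requires three lemmas. For a gluing class $\mathcal P$, let $d(\mathcal P)\ge0$ be the generator of the group spanned by the integers $\chi(Z)-1$, $Z\in\mathcal P$. Congruence modulo $0$ means equality.

LEMMA 3.1. *Let $\mathcal P$ be a gluing class and $d=d(\mathcal P)$.*

(i) *If some member of $\mathcal P$ is not rationally acyclic, then $\mathcal P$ contains all sufficiently high suspensions of any non-empty compact polyhedron $Z$ with $\chi(Z)\equiv1\pmod d$.*

(ii) *If $d\neq0$, there is an $n\ge2$ such that $\mathcal P$ contains every $n$-connected compact polyhedron with $\chi\equiv1\pmod d$.*

Proof. Let $\mathcal S$ be the Spanier–Whitehead category of finite complexes, that is, the homotopy category of finite spectra. It is triangulated, and the reduced Euler characteristic $\chi-1$ identifies $K_0(\mathcal S)$ with $\mathbb Z$. We use two known results.

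*The thick subcategory theorem* (Hopkins and Smith [7], Theorem 7; for the integral form see [1], Corollary 9.5) implies the following. If a full triangulated subcategory $\mathcal T\subset\mathcal S$ has an object with non-zero rational homology, then every object of $\mathcal S$ is a direct summand of an object of $\mathcal T$.

*Thomason's theorem* ([15], Theorem 2.1) states that a strictly full triangulated subcategory with this summand property consists of all objects whose class lies in the image of $K_0(\mathcal T)$ in $K_0(\mathcal S)$.

Let $\mathcal T$ consist of the objects isomorphic to shifts of members of $\mathcal P$. Every morphism between them is represented by a map between suspensions, so $\mathcal T$ is triangulated by Lemma 2.2. The image of $K_0(\mathcal T)$ is $d\mathbb Z$. Under the hypothesis of (i), the two theorems give $Z\in\mathcal T$. Thus high suspensions of $Z$ are homotopy equivalent to suspensions of a member of $\mathcal P$, which proves (i).

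If $d\ne0$, then (i) applies to a set of $d+1$ points. So, for some $n\ge2$, the class $\mathcal P$ contains the wedge of $d$ spheres $S^j$ for every $j\ge n$. An $n$-connected compact polyhedron is homotopy equivalent to a finite complex with one vertex and no other cell of dimension $\le n$. Let $c_j$ be the number of its $j$-cells, $j>n$.

Wedging on a $(j+1)$-disc increases $c_j$ and $c_{j+1}$ by one and preserves the homotopy type. Working upwards, we make every $c_j$ divisible by $d$, except possibly the last one. The last one is then divisible by $d$ as well, because $\chi\equiv1$. Attaching the cells $d$ at a time, we obtain the complex from a point by taking mapping cones of maps defined on the above wedges. Lemma 2.2 now gives (ii). ∎

The counterexamples will be built from finite data. A *table* $(P,Q,r)$ consists of two non-empty finite partially ordered sets and a function $r:P\times Q\to\{0,1\}$, non-decreasing in the first argument and non-increasing in the second. The sets

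$$C[\tau]=\{\sigma\in P:r(\sigma,\tau)=0\},\qquad D[\sigma]=\{\tau\in Q:r(\sigma,\tau)=1\}$$

are downward closed. A *$C$-set of order $k$* is an intersection of at most $k$ sets $C[\tau]$, and a *$D$-set* is any intersection of sets $D[\sigma]$. We count $P$ and $Q$ as empty intersections.

Topological terms applied to an ordered set $W$ refer to its order complex $|W|$. We regard the points of $|W|$ as probability measures supported on chains.

LEMMA 3.2. *Suppose that all sets $C[\tau]$ and $D[\sigma]$ of a table are non-empty. Let $D=|Q|$, and let $C$ be $|P|$ with finitely many spheres attached, each by one point at a vertex. Then there is a continuous piecewise linear $F$ on $C\times D$ such that*

(i) *the two sides of* (0.1) *are $1$ and $0$;*

(ii) *each non-empty finite intersection of upper level sets is homotopy equivalent to a non-empty $D$-set;*

(iii) *each non-empty intersection of $k$ lower level sets is homotopy equivalent to a $C$-set of order $k$, together with the spheres attached at its vertices.*

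Proof. For $x\in|P|$ and $y\in|Q|$ put

$$F(x,y)=\max_{r(\sigma,\tau)=1}\ \min\{x(P_{\ge\sigma}),\,y(Q_{\le\tau})\}.$$

On a sphere attached at $\sigma$, put $F(x,y)=F(\sigma,y)$. Clearly $0\le F\le1$.

Let $x\in|P|$ and $0<t\le1$. Denote by $\sigma(x,t)$ the greatest $\sigma$ in the support of $x$ with $x(P_{\ge\sigma})\ge t$. Denote by $\tau(y,t)$ the least $\tau$ in the support of $y$ with $y(Q_{\le\tau})\ge t$. The supports are chains, so $x(P_{\ge\sigma})\ge t$ if and only if $\sigma\le\sigma(x,t)$, and $y(Q_{\le\tau})\ge t$ if and only if $\tau\ge\tau(y,t)$. By the monotonicity of $r$,

$$F(x,y)\ge t\iff r(\sigma(x,t),\tau(y,t))=1.$$

It follows that

$$D_t(x)=\{y:\ y(D[\sigma(x,t)])\ge t\}\qquad(0<t\le1).$$

It also follows that $F(x,y)<s$ if and only if $x(C[\tau(y,s)])>1-s$. As $s$ decreases to $t\in[0,1)$, the element $\tau(y,s)$ is eventually equal to some $\tau$, and so

$$C_t(y)\cap|P|=\{x:\ x(C[\tau])\ge1-t\}\qquad(0\le t<1).$$

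All other level sets are empty or the whole space. The sets $D_1(x)$ and $C_0(y)$ are non-empty, which gives (i).

Consider now a set $\{z:\ z(V_i)\ge t_i,\ i=1,\dots,k\}$, where the $V_i$ are downward closed and $0<t_i\le1$. Put $V=\bigcap V_i$. The $V_i$ cut initial segments from the support of $z$, so $z(V)=\min_iz(V_i)>0$ on this set. Moving $z$ linearly to $z|_V/z(V)$ decreases no $z(V_i)$. This is a strong deformation retraction of the set onto $|V|$. Moreover, the vertices in the set are exactly the elements of $V$. This proves (ii) and (iii). ∎

Let $T_N$ be the table in which $P$ and $Q$ both consist of the non-empty subsets of $\{1,\dots,N\}$, and $r(I,J)=1$ means $J\subset I$. Its non-empty $D$-sets are simplices.

LEMMA 3.3. *If $N\ge2^K(n+3)$, then every $C$-set of order $K$ of $T_N$ is non-empty and $n$-connected.*

Proof. Such a set is the simplicial complex of all $I$ which contain none of $J_1,\dots,J_k$, where $k\le K$. There is a set $B$ of $n+3$ vertices such that each $J_i$ either contains $B$ or misses it. If $I\not\supset B$, then $I\supset J_i$ is equivalent to $I\setminus B\supset J_i$. Hence the faces not containing $B$ form the join of the sphere $\partial B\cong S^{n+1}$ with a possibly empty complex, and this join is $n$-connected. The remaining faces have dimension at least $n+2$. ∎

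Proof of Theorem 3. Condition (T) implies (a) by Corollary 2.1, applied to $\bigcup\mathcal A_k$ and $\bigcup\mathcal B_k$. Condition (E) implies (a) by Corollary 1.1. Clearly (a) implies (b).

Suppose that (T) and (E) both fail. Interchanging the variables and changing the sign of $F$ if necessary, we may assume that $S^0\in\mathcal A_K$ for some $K$. By Lemma 2.2, no condition is then imposed on intersections of more than $K$ lower level sets. The integers $a=d(\mathcal A_1)$ and $b=d(\mathcal B_1)$ have greatest common divisor $1$. Choose $n\ge2$ so that Lemma 3.1(ii) holds for each of $\mathcal A_1$, $\mathcal B_1$ with $d\ne0$, and let $N=2^K(n+3)$.

By Lemma 3.2, statement (b) will be refuted by any table with the following properties:

- all $C[\tau]$ and $D[\sigma]$ are non-empty;
- all non-empty $D$-sets belong to $\mathcal B_1$;
- after suitable spheres are attached to $|P|$, all $C$-sets of order $K$ belong to $\mathcal A_1$.

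*Case* 1: $a=1$. The table $T_N$ has these properties, by Lemmas 3.1 and 3.3.

*Case* 2: $b=1$. In $T_N$, restrict $Q$ to the sets with at most $n+2$ elements. The non-empty $D$-sets are now $(n+1)$-skeleta of simplices. They are $n$-connected and so belong to $\mathcal B_1$. Since $N>K(n+2)$, a $C$-set of order $K$ is a cone, with apex any vertex outside $J_1\cup\dots\cup J_K$.

*Case* 3: $a,b\ge2$. Put $M=K(n+2)$. For each prime $\ell$ dividing $a$, let $a_\ell$ be the highest power of $\ell$ dividing $a$. Choose a power $q_\ell$ of $\ell$ which is divisible by $a_\ell$ and is $\equiv1\pmod{b^{n+3}}$. Set

$$\Omega=\prod_{\ell\mid a}\mathbb F_{q_\ell}^{\,M}.$$

A *flat* is a product of non-empty affine subspaces of the factors. Let $P_0$ be the set of flats and $Q_0$ the set of non-empty subsets of $\Omega$ with at most $n+2$ elements, both ordered by inclusion. Let $r_0(V,J)=1$ mean $J\subset V$.

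Our table is the product of $(P_0,Q_0,r_0)$ and $T_N$. Its elements are pairs, ordered coordinatewise, and

$$r\big((V,I),(J,J')\big)=1\iff J\subset V\ \text{ and }\ J'\subset I.$$

All its sets $C[\tau]$ and $D[\sigma]$ are non-empty. We verify the other two properties in three steps.

*The $D$-sets.* A non-empty $D$-set is the product of a simplex with the $(n+1)$-skeleton of the simplex whose vertices are the points of some flat. If this flat has $s+1$ points, the $D$-set is homotopy equivalent to a wedge of $\binom{s}{n+2}$ spheres $S^{n+1}$. Here $b^{n+3}$ divides $s$, and $s$ divides $(n+2)\binom s{n+2}$ when $s>0$. No prime occurs in $n+2$ with exponent above $n+2$, so $b$ divides $\binom s{n+2}$. By Lemma 3.1, the $D$-set belongs to $\mathcal B_1$.

*Connectivity of the $C$-sets.* A $C$-set of order $K$ has the form

$$W=\{(V,I):\ \text{for each } i\le k,\ J_i\not\subset V\text{ or }J'_i\not\subset I\},\qquad k\le K.$$

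For fixed $V$, the set $W_V=\{I:(V,I)\in W\}$ is a $C$-set of order $K$ of $T_N$, so it is $n$-connected. Project $W$ to $P_0$. The inverse image of $\{V'\ge V\}$ deformation retracts onto $\{V\}\times W_V$, by the order-preserving and decreasing map $(V',I)\mapsto(V,I)$.

Quillen's fibre lemma ([2], Theorem 10.5) says that if all such inverse images under an order-preserving map are $n$-connected, then the domain is $n$-connected exactly when the range is. Since $P_0$ has a greatest element, $W$ is $n$-connected.

*Euler characteristics of the $C$-sets.* Choose integers $u_\ell\equiv1\pmod{a_\ell}$ divisible by $a/a_\ell$. Give the flat $\Omega$ weight $1$, give the inverse image of each affine hyperplane of the $\ell$-th factor weight $-u_\ell$, and give all other flats weight $0$.

The number of affine hyperplanes in $\mathbb F_q^M$ is $q+\dots+q^M\equiv0\pmod q$. An affine subspace of dimension $j<M$ lies in $1+q+\dots+q^{M-j-1}\equiv1\pmod q$ of them. Hence, modulo $a$, all flats together have weight $1$, while the flats containing a given non-empty set of at most $M$ points have weight $0$. By inclusion and exclusion, the flats containing none of $J_1,\dots,J_k$ have weight $\equiv1\pmod a$.

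Let $w(V,I)$ be the weight of $V$ if $I=\{1,\dots,N\}$, and $0$ otherwise. We have just shown that

$$\sum_{\sigma\in W}w(\sigma)\equiv1\pmod a$$

for every $C$-set $W$ of order $K$. On the other hand, $W$ is downward closed, so $\chi(W)=\sum_{\sigma\in W}w^*(\sigma)$. Here $w^*(\sigma)$ is the sum of $(-1)^j$ over all chains $\sigma_0<\dots<\sigma_j=\sigma$ in $P$.

At each vertex $\sigma$ attach a number of spheres $S^{2n}$ congruent to $w(\sigma)-w^*(\sigma)$ modulo $a$. Every $W$, with its spheres, is then $n$-connected and has $\chi\equiv1\pmod a$. By Lemma 3.1, it belongs to $\mathcal A_1$.

The three cases are exhaustive, so (b) fails. ∎

COROLLARY 3.1. *Fix $K\ge1$ and $n\ge0$. None of the following conditions on non-empty intersections implies* (0.1), *even for continuous piecewise linear functions on compact polyhedra:*

(1) *intersections of at most $K$ lower level sets are $n$-connected, and all finite intersections of upper level sets are contractible;*

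(2) *intersections of at most $K$ lower level sets are contractible, and all finite intersections of upper level sets are $n$-connected;*

(3) *intersections of at most $K$ lower level sets have $\chi\equiv1\pmod 2$, and all finite intersections of upper level sets have $\chi\equiv1\pmod3$.*

Thus the appeal in [10] and [16] to intersections of arbitrarily many level sets cannot be traded for any finite degree of connectivity. Also, the modulus in Theorem 1 must be the same for both variables.

**4.** Finally we drop tameness. The Euler characteristic then ceases to be sufficient. By an ANR we mean a compact metric absolute neighbourhood retract.

THEOREM 4. *For gluing classes $\mathcal A_1$ and $\mathcal B_1$, the following statements are equivalent:*

(a) (0.1) *holds for every continuous function on a product of two ANRs whose non-empty lower level sets belong to $\mathcal A_1$ and whose non-empty upper level sets belong to $\mathcal B_1$;*

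(b) *all members of $\mathcal A_1$ and $\mathcal B_1$ are rationally acyclic.*

The implication from (b) to (a) is classical. The converse depends on the following example.

LEMMA 4.1. *For every $n\ge1$ there are an ANR $C$, a cube $D$ and a continuous $F$ violating* (0.1), *such that every non-empty upper level set is contractible and every non-empty lower level set is contractible or homotopy equivalent to $S^n\vee S^{n+1}$.*

Proof. Let $D=[-1,1]^{n+1}$. Write its points as $y=(s,y_1,\dots,y_n)$, and put $\rho=\max|y_i|$.

The set $\Gamma=\{(t,z)\in[0,1)\times[0,2):2t<z\}$ is the disjoint union of the maximal half-open dyadic squares contained in it. Denote these squares by

$$\Gamma_j=[\xi_j,\xi_j+h_j)\times[\eta_j,\eta_j+h_j),\qquad j=1,2,\dots;$$

then $h_j\to0$. We build $C$, and a function $G$ on $C\times D$, from four kinds of pieces.

1. On the $n$-sphere $C_*=\{x\in\mathbb R^{n+1}:\sum|x_i|=1\}$, put $G=\max(0,\langle x,y\rangle)$.

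2. Attach the box $\Pi=[0,1]\times[0,2]\times[0,1]$, by its corner $(0,0,0)$, at the point $(-1,0,\dots,0)$ of $C_*$. At $(\xi,\eta,\theta)\in\Pi$ put $G=\max(\xi,\eta-s,\theta\rho)$.

3. At $(0,0,1)\in\Pi$ attach a sphere $S^{n+1}$, and on it put $G=\max(0,-s,\rho)$.

4. At $(\xi_j,\eta_j,1)\in\Pi$ attach, by a boundary point, an $(n+1)$-ball $B_j$ of radius $h_j$. Let $G$ vary linearly along its radii, from $u_j$ on the boundary to $v_j$ at the centre, where

$$u_j=\max(\xi_j,\eta_j-s,\rho),\qquad v_j=\max\{u_j,\ \min(\xi_j+h_j,\ \eta_j+h_j-s)\}.$$

With the path metric, $C$ is compact, finite-dimensional and locally contractible, so it is an ANR. Since $0\le v_j-u_j\le h_j$, the function $G$ is continuous. We take $F=\min(G,1)$.

For $x\in C_*$, the upper level sets are convex. For every other $x$, the function $F(x,\cdot)$ is non-increasing in $s$ and equals $1$ on the face $s=-1$, so its non-empty upper level sets deformation retract onto that face. In both cases $\max_yF(x,y)=1$. Also $\min_xF(x,y)=0$ for every $y$. Thus (0.1) fails.

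For $t\ge1$ we have $C_t(y)=C\simeq S^n\vee S^{n+1}$. Let $0\le t<1$. On each attached piece, $G(\cdot,y)$ is minimal at the point of attachment. The set $C_t(y)$ meets the pieces as follows:

- It contains $C_*$ if $t\ge\max(|s|,\rho)$, and meets $C_*$ in a disc otherwise.
- It meets $\Pi$ in a box or not at all.
- It contains $S^{n+1}$ if $t\ge\max(-s,\rho)$, and misses it otherwise.
- It contains or misses $B_j$ unless $u_j\le t<v_j$, in which case it meets $B_j$ in a shell homotopy equivalent to $S^n$.

The condition $u_j\le t<v_j$ means that $\rho\le t$ and $(t,t+s)\in\Gamma_j$. So there is exactly one shell if $\rho\le t<s$, and there is none otherwise. The full balls can be contracted simultaneously to their points of attachment, because $h_j\to0$.

If $t<\max(-s,\rho)$, no sphere and no shell occurs, and $C_t(y)$ is contractible. If $t\ge\max(-s,\rho)$, then $C_t(y)$ contains $S^{n+1}$. It also contains either all of $C_*$ (when $t\ge s$) or one shell (when $t<s$), but not both. Hence $C_t(y)\simeq S^n\vee S^{n+1}$. ∎

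Proof of Theorem 4. Assume (b); we follow [3]. The spaces $C$ and $D$ are level sets, so $C\times D$ is a rationally acyclic ANR. The mapping

$$(x,y)\mapsto\operatorname{argmin}F(\cdot,y)\times\operatorname{argmax}F(x,\cdot)$$

is upper semicontinuous. Its values are products of level sets, hence compact and rationally acyclic. By [5], such a mapping of an acyclic ANR into itself has a fixed point, and this is a saddle point of $F$.

If (b) fails, we may assume by symmetry that some member of $\mathcal A_1$ is not rationally acyclic. Since $\chi(S^0\vee S^1)=1$, Lemma 3.1(i) gives $S^n\vee S^{n+1}\in\mathcal A_1$ for large $n$. Lemma 4.1 then refutes (a). ∎

Every non-empty level set in Lemma 4.1 has Euler characteristic $1$. Hence tameness cannot be omitted from Corollary 1.1.

Say that a gluing class is *closed under retracts* if it contains every compact polyhedron which is a retract of a member. Connectedness, $n$-connectedness, contractibility and acyclicity all define such classes. For these we obtain a full classification without assuming that $F$ is tame.

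COROLLARY 4.1. *Let all the classes $\mathcal A_k$, $\mathcal B_k$ be closed under retracts. Then* (0.1) *holds for every continuous function of type $(\mathcal A,\mathcal B)$ on a product of compact polyhedra if and only if either all members of all the classes are connected, or all members of $\mathcal A_1$ and $\mathcal B_1$ are rationally acyclic.*

Proof. Sufficiency follows from Theorems 2 and 4. Conversely, a disconnected member retracts onto $S^0$, so that (T) fails. A class with a member which is not rationally acyclic contains some $S^n\vee S^{n+1}$, by Lemma 3.1(i), and hence $S^n$. If this happens for $\mathcal A_1$ or $\mathcal B_1$, then (E) fails. It remains to apply Theorem 3. ∎

In this setting, therefore, the two known kinds of conditions recalled in Section 0 are the only ones. For continuous functions which are not tame, we have not classified the general types $(\mathcal A,\mathcal B)$ whose classes are not closed under retracts. Theorem 4 settles only the conditions on single level sets.
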